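# Strategyproof Facility Location with Prediction: Many Facilities and Many Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strategyproof (SP) facility location for the maximum cost when the mechanism receives an unreliable prediction of an optimal solution. Chan, Lin and Wang settled the deterministic case of one facility on a line, and asked what happens with several facilities and in higher dimensions. We address both questions.

On the line, we give a randomized SP mechanism for any number $k$ of facilities that is $1.374$-consistent and $3$-robust. Its guarantee degrades continuously with the prediction error. Without a prediction, no SP mechanism beats $3/2$, and the best ratio known for all $k$ is $2$. We also prove that perfect consistency and constant robustness are incompatible once $k\ge3$: with $n$ agents, consistency $1+\epsilon$ forces robustness $\Omega(\min\{n-k,\log(1/\epsilon)\})$.

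For one facility in $d$-dimensional Euclidean space, we prove that every randomized SP mechanism that uses only the prediction and the set of reported points has robustness $\Omega(\sqrt d)$. The deterministic, $1$-consistent Minimum Bounding Box mechanism is therefore optimal in this class up to a constant factor.

## 1 Introduction

In facility location, a planner places facilities to serve agents whose locations are private. Each agent wants a facility nearby and may lie to obtain one. Following Procaccia and Tennenholtz [18], one looks for strategyproof (SP) mechanisms that approximately optimize an objective without using payments. Our objective is the maximum cost, the largest distance from an agent to her nearest facility.

Learning-augmented mechanism design [1, 22] gives the planner a prediction as well. A mechanism is then judged by its approximation ratio when the prediction is correct (*consistency*) and when it is arbitrary (*robustness*). For one facility on a line, the MinMaxP mechanism [1] clips the prediction to the range of the reports, and is $1$-consistent and $2$-robust. Chan, Lin and Wang [8] showed that no other deterministic SP mechanism combines consistency below $2$ with bounded robustness. They extended the mechanism to trees and $\ell_p$ planes, and left multiple facilities and higher dimensions open.

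For several facilities, the standard constructions fail. With $k\ge3$ facilities, no deterministic anonymous SP mechanism has a bounded ratio [11]. Returning the prediction with a fixed probability destroys robustness. Letting that probability depend on how well the prediction fits the reports invites agents to manipulate the fit. We show how to cancel this last incentive.

### 1.1 Our Contributions

- For $k$ facilities on the real line:
  - We give a randomized SP mechanism that is $1.374$-consistent and $3$-robust for all $n$ and $k$ (Theorem 1). Its ratio stays below the prediction-free lower bound of $3/2$ for prediction errors $\eta\le0.12$, and below $2$ for $\eta\le0.8$.
  - For $k\ge3$, every $(1+\epsilon)$-consistent randomized SP mechanism has robustness $\Omega(\min\{n-k,\log(1/\epsilon)\})$ (Theorem 2). Thus the guarantees of MinMaxP do not extend to three facilities, even with randomization.
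- For one facility in Euclidean $\mathbb R^d$, the optimal robustness of *set-based* randomized SP mechanisms is $\Theta(\sqrt d)$ (Theorem 3). These mechanisms ignore who reports a point and how many agents report it. The class contains Minimum Bounding Box [1], its random rotations, the corner mechanisms of [4], and all their fixed mixtures.

**Organization.** Section 2 defines the model. Section 3 treats the line and Section 4 treats Euclidean spaces.

### 1.2 Related Work

**Mechanism Design for Facility Location.** On the line, randomized SP mechanisms cannot beat $3/2$ for the maximum cost [18, 12]. The Equal Cost mechanism of Fotakis and Tzamos [12] achieves $2$ for every $k$, and is a component of our mechanism. In $\mathbb R^d$, a dictatorship achieves $2$. Recent randomized lower bounds [13, 4, 14] show that this is asymptotically optimal as $d$ grows. Todo et al. [19] studied facility location when agents can submit several reports.

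**Learning-augmented Mechanism Design.** Agrawal et al. [1] and Balkanski et al. [2] studied the maximum cost for one facility in dimensions one and two. Walsh [21] considered egalitarian objectives for one and two facilities. Xu and Lu [22] and Barak et al. [3] considered several facilities under the social cost. Our mechanism uses the *quality of recommendation* of Christodoulou et al. [9], the ratio between the cost of the prediction and the optimum.

To our knowledge, no earlier SP mechanism for general $k$ combines bounded robustness with consistency below $2$. We also know of no earlier lower bound for the maximum cost of randomized set-based mechanisms that grows without bound in $d$.

## 2 Preliminaries

There are $n$ agents with location profile $\mathbf x=(x_1,\dots,x_n)$. A solution $S$ consists of $k$ facility locations, with repetitions allowed. Its maximum cost is
$$\mathrm{MC}(\mathbf x,S)=\max_i\operatorname{dist}(x_i,S).$$
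The prediction is a solution $\Pi$. We write
$$r=\min_S\mathrm{MC}(\mathbf x,S),\qquad R=\mathrm{MC}(\mathbf x,\Pi).$$

A mechanism maps $(\mathbf x,\Pi)$ to a random solution $S$. Let $c(y,\mathbf x)=\mathbb E[\operatorname{dist}(y,S)]$ be the expected cost at a point $y$. The mechanism is *SP* if $c(x_i,\mathbf x)\le c(x_i,(x_i',\mathbf x_{-i}))$ for all $\Pi,\mathbf x,i,x_i'$.

It is *$\alpha$-consistent* if $\mathbb E[\mathrm{MC}(\mathbf x,S)]\le\alpha r$ whenever $\Pi$ is optimal. It is *$\beta$-robust* if $\mathbb E[\mathrm{MC}(\mathbf x,S)]\le\beta r$ always. The prediction has *error at most $\eta$* if moving each predicted facility by at most $\eta r$ yields an optimal solution. In that case $R\le(1+\eta)r$.

Both lower bounds use the following standard fact.

**Lemma 1** ([15]). *Consider an SP mechanism. If $\mathbf x'$ differs from $\mathbf x$ only in the reports of agents located at $y$ in $\mathbf x$, then $c(y,\mathbf x)\le c(y,\mathbf x')$.*

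*Proof.* Change the reports one at a time. Each change is a deviation by an agent at $y$, so it cannot lower the expected cost at $y$. ∎

## 3 The Real Line

Section 3.1 presents the mechanism, and Section 3.2 proves the lower bound.

### 3.1 A Randomized Mechanism for Any Number of Facilities

We start with the prediction-free component.

**Mechanism 1** (Equal Cost [12]). Given a profile with $r>0$, cover the reports greedily from the left by at most $k$ disjoint intervals of length $2r$. With probability $1/2$, select the left endpoints of the odd-numbered intervals and the right endpoints of the even-numbered ones. Otherwise select the opposite endpoints.

**Lemma 2** (cf. [12]). *Under Mechanism 1, the maximum cost is at most $2r$. A point at distance $t$ from the union of the intervals has expected cost $r+t$.*

*Proof.* Let $y$ lie in an interval $[a,b]$ of the cover. When $a$ is selected, the next facility to the right is at the far end of its interval, at distance at least $2r$ from $y$. So $y$ pays $y-a$. In the other outcome it pays $b-y$. Both costs are at most $2r$, and their mean is $r$.

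A point outside the cover pays $t$ when the neighboring intervals select their near endpoints. It pays $t+2r$ otherwise. ∎

Our mechanism follows the prediction with a probability that falls logarithmically in $R/r$. An agent who dislikes the prediction could lower this probability by inflating $R$. We deter this by adding the same amount $F$ to everyone's expected cost, through a rare outcome that is bad for all. The idea of worsening the outcome in place of a payment also underlies the lifted mechanisms of [13, 16].

Fix parameters $M>1$ and $\theta>0$ such that
$$\kappa:=\frac1{1+\ln M}\quad\text{satisfies}\quad\kappa M+\theta\le2 .$$

**Mechanism 2.** Given $\mathbf x$ and $\Pi$, if $r=0$, return exactly the reported locations. Otherwise, let $D$ and $z$ be the length and midpoint of the range of the reports, and set
$$\rho=\min\{R/r,M\},\qquad q=\kappa\ln(M/\rho),\qquad F=\kappa r(\rho-1-\ln\rho),$$
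$$\varphi=\theta F/D,\qquad\Lambda=r+D/\theta .$$

1. With probability $q$, return $\Pi$.
2. With probability $1-q-\varphi$, run Mechanism 1.
3. With probability $\varphi$, place all facilities at $z-\Lambda$ or all at $z+\Lambda$, by a fair coin.

The expected costs are described by the following function, defined for $\delta\ge0$ and all $r,R>0$:
$$Q(\delta,r,R)=\begin{cases}\kappa\big(R+\delta\ln(Mr/R)\big)&\text{if }R\le Mr,\\ \kappa Mr&\text{if }R\ge Mr.\end{cases}$$
It is continuous, and $\partial Q/\partial R=\kappa(1-\delta/R)$ for $R<Mr$. Hence it has two properties.

- **(Q1)** $Q$ is nondecreasing in $r$.
- **(Q2)** $Q$ is nonincreasing in $R$ for $R\le\delta$, and nondecreasing in $R$ for $R\ge\delta$.

**Lemma 3.** *Mechanism 2 is well defined. Suppose $r>0$. Let $y$ have distance $\delta$ from $\Pi$ and distance $t$ from the cover of Mechanism 1. Then*
$$c(y,\mathbf x)\ge Q(\delta,r,R)+\kappa\rho t/2 ,$$
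*and $c(y,\mathbf x)=Q(\delta,r,R)$ if $y$ is a reported location.*

*Proof.* We have $1\le\rho\le M$, so $q,F,\varphi\ge0$. By the definitions,
$$1-q=\kappa(1+\ln\rho),\qquad(1-q)r+F=\kappa\rho r. \tag{3.1}$$
The function $\rho/(1+\ln\rho)$ increases on $[1,M]$ and equals $\kappa M$ at $M$. Thus $\kappa\rho\le\kappa M(1-q)\le2(1-q)$, and (3.1) gives $F\le(1-q)r$. Since $D\ge2r$,
$$1-q-\varphi\ge(1-q)(1-\theta/2)\ge(1-q)\kappa M/2\ge\kappa\rho/2. \tag{3.2}$$
In particular, the three probabilities are nonnegative.

The third branch has expected cost $\max\{\Lambda,|y-z|\}$, which equals $\Lambda$ at reported locations. By Lemma 2 and the identity $\varphi(\Lambda-r)=F$,
$$c(y,\mathbf x)\ge q\delta+(1-q)r+F+(1-q-\varphi)t .$$
At reported locations, equality holds and $t=0$. The first three terms sum to $Q(\delta,r,R)$ by (3.1), and (3.2) bounds the last. ∎

**Theorem 1.** *For all $n$ and $k$, Mechanism 2 is SP. With prediction error at most $\eta$, its approximation ratio is at most $\gamma(\min\{1+\eta,M\})$, where*
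$$\gamma(\rho)=1+\kappa\rho+\kappa(\rho-1)\ln\frac M\rho+\frac{\theta\kappa}2(\rho-1-\ln\rho).$$
*It is $(1+\kappa)$-consistent and $(1+\kappa M+\theta/2)$-robust. In particular, $M=5.35$ and $\theta=0.001$ give consistency below $1.374$ and robustness below $3$.*

*Proof.* We first prove strategyproofness. Consider an agent at $y$, and let $\delta=\operatorname{dist}(y,\Pi)$. Let $r,R$ refer to the profile $\mathbf x$ in which she is truthful. Let $r',R',\rho'$ refer to a profile $\mathbf x'$ in which she misreports. If $r=0$, her truthful cost is zero. So assume $r>0$, in which case her truthful cost is $Q(\delta,r,R)$. The other agents' reports are unchanged, so
$$\delta\le R\le\max\{\delta,R'\}. \tag{3.3}$$

**Case 1:** $r'=0$. Her cost after misreporting is the distance $t$ from $y$ to the reports in $\mathbf x'$. These occupy at most $k$ points, so $r\le t/2$. By (Q2), $Q(\delta,r,R)\le\kappa Mr\le t$.

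**Case 2:** $r'>0$. Let $t$ be the distance from $y$ to the cover of $\mathbf x'$, and put $s=r'+t/2$. Extending one interval of that cover by $t$ covers $\mathbf x$. Hence $r\le s$, and
$$Q(\delta,r,R)\le Q(\delta,s,R)\le Q(\delta,s,R's/r')=Q(\delta,r',R')+\kappa\rho't/2 .$$
The first inequality is (Q1). For the second, (3.3) shows that either $R=\delta$ or $\delta\le R\le R's/r'$, and (Q2) applies in both cases. The equality holds because $Q(\delta,a,R'a/r')=\kappa\rho'a+\kappa\delta\ln(M/\rho')$ for every $a>0$. By Lemma 3, the last expression is at most $c(y,\mathbf x')$.

We now bound the approximation ratio for $r>0$. The three branches have maximum cost at most $R$, $2r$ and $\Lambda+D/2$. Also $qR=q\rho r$, because $q=0$ when $R\ge Mr$. Therefore
$$\mathbb E[\mathrm{MC}]\le q\rho r+2(1-q)r+(1+\theta/2)F=\gamma(\rho)\,r .$$
The function $\gamma$ increases on $[1,M]$, since
$$\gamma'(\rho)=\kappa\big(\ln(M/\rho)+1/\rho\big)+\tfrac{\theta\kappa}2(1-1/\rho)>0 .$$
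Moreover, $\gamma(1)=1+\kappa$ and $\gamma(M)=1+\kappa M+\frac\theta2(\kappa M-1)\le 1+\kappa M+\frac\theta2$. For $M=5.35$ we have $\kappa<0.3736$ and $\kappa M<1.9985$, which gives the stated values. ∎

For these parameters, $\gamma(1.12)<3/2$ and $\gamma(1.8)<2$. Smaller values of $M$ trade consistency for robustness.

The third branch can also be replaced so that every outcome is a constant approximation. Set $\varphi=\theta F/(2r)$ and $\Lambda=(1+2/\theta)r$, and in that branch run Mechanism 1 with intervals of length $2\Lambda$. The proofs of Lemma 3 and of strategyproofness apply as before. The expected ratio is at most $q\rho+2\kappa\rho$. This variant is still $(1+\kappa)$-consistent, has robustness at most $2\kappa M<4$, and never has maximum cost above $\max\{M,2+4/\theta\}\,r$.

### 3.2 Lower Bound

Suppose two predicted facilities are close together. When the optimal cost is small, consistency requires both. We show that strategyproofness carries this requirement to larger and larger scales, until keeping both is wasteful.

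**Theorem 2.** *Let $k\ge3$, $m\ge3$ and $n\ge k+8m+9$ be integers, and let $0\le\epsilon\le1/(50m2^m)$. Every randomized SP mechanism that is $(1+\epsilon)$-consistent has robustness at least $5m/18$.*

Put $L=100m$ and fix the prediction $\Pi=(0,6,L,2L,\dots,(k-2)L)$. For $0\le j\le m$, let $K_j$ consist of the points of $\Pi$ and all integers within distance $j$ of $\{0,6,L\}$. For a solution $S$, define
$$e_j=\max_{y\in K_j}\operatorname{dist}(y,S)-j,\qquad X_j=j-\operatorname{dist}(-j,S).$$
Both quantities vanish when $S=\Pi$.

**Lemma 4.** *Every solution satisfies $e_j\ge0$, so $\Pi$ is optimal for $K_j$. Moreover,*
$$X_j\le2X_{j-1}+10e_j\quad(1\le j\le m), \tag{3.4}$$
$$\operatorname{dist}(0,S)\le mX_m+5me_m. \tag{3.5}$$

*Proof.* Write $e=e_j$, and say that a facility *serves* the points within distance $j+e$ of it. The set $K_j$ splits into $k-1$ distant blocks: one around $\{0,6\}$ and one for each other predicted point.

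Suppose $e<1/3$. No facility serves two blocks, and the first block, of diameter $2j+6$, needs two facilities. So it has exactly two, and every other block has one. The block around $L$ has diameter $2j$, which proves $e\ge0$.

Still assuming $e<1/3$, let $u$ serve $-j$ and let $v$ serve $6+j$. Then $u\le e$ and $v\ge6-e$. The facility $v$ serves no point at or below $5-j$. Thus $u$ is the facility nearest to $-j$, and it also serves the point $\min\{j,5-j\}\in K_j$. This gives
$$\min\{0,5-2j\}-e\le u\le e. \tag{3.6}$$

To prove (3.4), note that $X_j\ge-e$, $X_{j-1}\ge-1-e$ and $X_j\le X_{j-1}+2$ always hold. There are three cases.

- If $e\ge1/3$, then $X_j\le2X_{j-1}+3+e\le2X_{j-1}+10e$.
- If $e<1/3$ and $u\ge1-j-e$, then $X_j=-u$ and $X_{j-1}\ge-u-2e$. Thus $X_j\le2X_j+e\le2X_{j-1}+5e$.
- If $e<1/3$ and $u<1-j-e$, then (3.6) gives $u\ge5-2j-e$. Thus $X_{j-1}\ge3-e>2$, and $X_j\le2X_{j-1}$.

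For (3.5), take $j=m$. It suffices to show $\operatorname{dist}(0,S)\le m(X_m+e)+4me$, where both terms are nonnegative.

- If $e\ge1/3$, then $\operatorname{dist}(0,S)\le m+e\le4me$.
- If $e<1/3$ and $u\ge-m$, then $X_m=-u$ and $|u|\le X_m+2e$.
- If $e<1/3$ and $u<-m$, then (3.6) gives $X_m=u+2m\ge4$ and $|u|\le2m$. ∎

*Proof of Theorem 2.* Let $D_j$ be the maximum of $\mathbb E[X_j]$ over all $n$-agent profiles whose set of locations is exactly $K_j$. Consistency gives $\mathbb E[e_j]\le\epsilon j$ on these profiles, and $D_0=0$.

Take such a profile $\mathbf x$ with $j\ge1$. Move all agents in $K_j\setminus K_{j-1}$ to the point $1-j$. The resulting profile $\mathbf x'$ has location set $K_{j-1}$. Lemma 1 gives $c(1-j,\mathbf x')\le c(1-j,\mathbf x)$, so $\mathbb E[X_{j-1}]\le D_{j-1}$ at $\mathbf x$. By (3.4), $D_j\le2D_{j-1}+10\epsilon j$, and hence
$$D_m\le10\epsilon\,2^m\sum_{j\ge1}j2^{-j}=20\epsilon\,2^m .$$
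By (3.5), every profile $\mathbf x$ with location set $K_m$ satisfies
$$c(0,\mathbf x)\le20\epsilon m2^m+5\epsilon m^2\le1/2 .$$
The same argument at the right end of the first block gives $c(6,\mathbf x)\le1/2$.

Now define a profile $\mathbf x^*$. Put one agent at each of the $k-1$ points $L-m,\ L+m,\ 2L,\dots,(k-2)L$. Divide the remaining agents between $0$ and $6$, with at least $4m+5$ at each. The optimal cost is at most $3$.

Since $|K_m|=4m+k+5$, either large group can change its reports so that the location set becomes $K_m$. Lemma 1 then gives $c(0,\mathbf x^*)+c(6,\mathbf x^*)\le1$. By Markov's inequality, $\operatorname{dist}(0,S)+\operatorname{dist}(6,S)<6$ with probability at least $5/6$.

In that event, two distinct facilities lie in $(-6,12)$. At most $k-2$ remain for the $k-1$ single agents, who are pairwise at least $2m$ apart. One of them therefore pays at least $m$. The ratio at $\mathbf x^*$ is at least $(5m/6)/3$. ∎

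## 4 High-dimensional Euclidean Spaces

We now locate one facility in $\mathbb R^d$ with the Euclidean norm $|\cdot|$. A mechanism is *set-based* if its output distribution depends only on the prediction and on $\{x_1,\dots,x_n\}$.

Minimum Bounding Box [1] runs MinMaxP in every coordinate. It is set-based, SP and $1$-consistent. Each coordinate of its output is within $r$ of the corresponding coordinate of the optimal center, so it is $(1+\sqrt d)$-robust. Within this class, randomization cannot improve the order of growth, even if consistency is given up entirely.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for every $d$ and all sufficiently large $n$, every set-based randomized SP mechanism in $\mathbb R^d$ has robustness at least $c_0\sqrt d$.*

Fix the prediction, and let $Y_K$ be the output when the set of reports is $K$. Apply Lemma 1 to a profile that has all its surplus agents at $y$. This gives
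$$\mathbb E|y-Y_K|\le\mathbb E|y-Y_{K'}|\qquad\text{whenever }y\in K\subseteq K',\ |K'|\le n. \tag{4.1}$$
This is the only incentive property we use. The lower bound therefore also holds for anonymous mechanisms with a variable number of reports in which nobody gains by submitting extra reports.

We fill a random polytope with agents. By (4.1), pushing a face outward cannot lower the cost at an interior report. Translating the polytope moves all its faces, and the output must follow in $d$ independent directions. Comparing these two effects gives the bound.

The comparison is inspired by the $\Omega(\sqrt d)$ bound on Lipschitz selections from convex sets [17]. The use of a random instance and integration by parts follows fingerprinting arguments in differential privacy [7, 10]. The additional difficulty here is that (4.1) constrains only expected distances, which are nonlinear in the output.

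### 4.1 A Distribution over Polytopes

The nonlinear part of the distance is described by
$$\psi(s)=1-\frac s2-\sqrt{1-s}=\sum_{\ell\ge2}b_\ell s^\ell\qquad(|s|\le1),$$
where $0<b_\ell\le\ell^{-3/2}$ and $\sum_\ell b_\ell=1/2$. Since the coefficients are positive, $\psi(\langle u,u'\rangle)$ can serve as the covariance of a Gaussian perturbation of the faces.

We use two standard facts.

- *Dudley's inequality* [20]. A separable centered Gaussian process satisfies $\mathbb E\sup_w|Z_w-Z_{w_0}|=O\big(\int_0^\infty\sqrt{\log N(\varepsilon)}\,d\varepsilon\big)$, where $N(\varepsilon)$ is the covering number of the index set in the $L^2$ metric of the process.
- *The Gaussian Poincaré inequality* [6]. An $A$-Lipschitz function of a standard Gaussian vector has variance at most $A^2$.

Below, $\partial_v$ is the derivative along a vector $v$, and $\mathbf 1$ is the all-ones vector.

**Lemma 5.** *There is an absolute constant $C\ge1$ with the following property. For every finite set $U$ of unit vectors in $\mathbb R^d$, there exist a Lipschitz probability density $g$ on $\mathbb R^U$, supported in $[1,3]^U$, and a function $H\ge0$ such that:*

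1. *$\int|\partial_{\mathbf 1}g|\le C$ and $\int H\le C\sqrt d$.*
2. *Almost everywhere, for all $|w|\le1$, the vector $\psi_w=(\psi(\langle u,w\rangle))_{u\in U}$ satisfies*
$$|\partial_{\psi_w}g|\le|w|^2(Cd\,g+H).$$

*Proof.* For $0<|w|\le1$, put $\hat w=w/|w|$. In the Hilbert sum of the tensor powers of $\mathbb R^d$, define
$$\Psi(w)=\big(\sqrt{b_\ell}\;\hat w\otimes\hat w\otimes w^{\otimes(\ell-2)}\big)_{\ell\ge2}.$$
Then $\|\Psi(w)\|\le1$, and $\langle\Psi(u),\Psi(w)\rangle=\psi(\langle u,w\rangle)/|w|^2$ for unit vectors $u$. If $|w-w'|\le\delta$ and $|\hat w-\hat w'|\le\delta$, then
$$\|\Psi(w)-\Psi(w')\|^2\le\sum_{\ell\ge2}\ell^{-3/2}\min\{4,\ell^2\delta^2\}=O(\sqrt\delta).$$
So the range of $\Psi$ has an $\varepsilon$-net of size $(O(1)/\varepsilon)^{8d}$ for $\varepsilon\le1$.

Call a centered Gaussian process *dominated* if $\mathbb EZ_w^2\le1$ and $\mathbb E(Z_w-Z_{w'})^2\le\|\Psi(w)-\Psi(w')\|^2$ for all its indices. By Dudley's inequality, there is an absolute constant $C_1\ge1$ such that every separable dominated process satisfies
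$$\mathbb E\sup_w|Z_w|\le C_1\sqrt d. \tag{4.2}$$

Set $\sigma=1/(12C_1\sqrt d)$ and define a Gaussian vector $X\in\mathbb R^U$ by
$$X_u=\sigma W_u+\xi/12+\zeta\xi_u .$$
Here $W$ is centered Gaussian with covariance $\langle\Psi(u),\Psi(u')\rangle$. The variables $\xi,\xi_u$ are standard Gaussians, independent of each other and of $W$. Choose $\zeta>0$ so that $\zeta\,\mathbb E\max_u|\xi_u|\le1/12$. Then $X$ has an invertible covariance matrix $\Sigma$ and a density $f$. By (4.2), $\mathbb E\|X\|_\infty\le1/4$.

Let $\chi(x)=\min\{1,\max\{0,2-2\|x\|_\infty\}\}$. Markov's inequality gives $\mathbb E\chi(X)\ge1/2$. Define
$$g_0=\chi f/\mathbb E\chi(X).$$
This is a Lipschitz density supported in $[-1,1]^U$, and $g_0\le2f$. Almost everywhere, for every $v$,
$$|\partial_vg_0(x)|\le|\langle v,\Sigma^{-1}x\rangle|\,g_0(x)+4\|v\|_\infty f(x). \tag{4.3}$$

The variance of $\langle v,\Sigma^{-1}X\rangle$ is $v^\top\Sigma^{-1}v$. This is at most $\|z\|^2$ whenever $v=Az$ for a linear map $A$ with $AA^*\preceq\Sigma$. We apply this twice.

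First, $\mathbf 1\mathbf 1^\top/144\preceq\Sigma$, so the variance for $v=\mathbf 1$ is at most $144$. Then (4.3) gives $\int|\partial_{\mathbf 1}g_0|\le28$.

Second, take $Az=(\sigma\langle\Psi(u),z\rangle)_{u\in U}$, and put $v_w=\psi_w/|w|^2$. Since $\sigma v_w=A\Psi(w)$, the process $\sigma\langle v_w,\Sigma^{-1}X\rangle$ is dominated. Let
$$G(x)=\sup_w|\langle v_w,\Sigma^{-1}x\rangle|,\qquad\bar G=\mathbb EG(X).$$
By (4.2), $\bar G\le12C_1^2d$. Also, $G(X)$ is a $(1/\sigma)$-Lipschitz function of the standard Gaussian $\Sigma^{-1/2}X$. Hence $\mathbb E|G(X)-\bar G|\le1/\sigma$.

Put $H=(2|G-\bar G|+4)f$, so that $\int H\le24C_1\sqrt d+4$. Since $\|v_w\|_\infty\le1$, (4.3) yields $|\partial_{v_w}g_0|\le\bar Gg_0+H$. Translating $g_0$ and $H$ by $2\cdot\mathbf 1$ completes the proof. ∎

### 4.2 Lower Bound

*Proof of Theorem 3.* Assume $d\ge2$, and let the mechanism be $\beta$-robust with $1\le\beta<\infty$.

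**The instances.** Choose a finite set $U$ of unit vectors with $\max_{u\in U}\langle x,u\rangle\ge|x|/2$ for all $x$. Take $g,H,C$ from Lemma 5, and write $\partial_u$ for the partial derivative in coordinate $u$ of $\mathbb R^U$.

Choose $\tau\in(0,1/2]$ with $\tau\sum_u\int|\partial_ug|\le1$. Let $\Gamma$ be a lattice with a point within distance $\tau$ of every point of $\mathbb R^d$. For $h\in\mathbb R^U$, define
$$K(h)=\{x\in\Gamma:\langle x,u\rangle\le h_u\text{ for all }u\in U\}.$$
Let $\phi$ be a smooth, compactly supported density on $\mathbb R^d$, dilated so that $\int|\nabla\phi|\le1$. Draw a center $\mu$ and a vector $h$ with joint density
$$p(\mu,h)=\phi(\mu)\,g\big((h_u-\langle\mu,u\rangle)_{u\in U}\big).$$
From now on, $g$, its derivatives and $H$ are evaluated at this shifted argument.

Whenever that argument lies in $[1,3]^U$, the set $K(h)$ contains all lattice points within distance $1$ of $\mu$. It also lies within distance $6$ of $\mu$. Its size is therefore bounded in terms of $d$, and we take $n$ larger than this bound.

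Put $t=1/(16C)$, and write
$$Z=Y_{K(h)}-\mu,\qquad\lambda=\sqrt{|Z|^2+t^2}.$$
Expectations below are over the mechanism's randomness, and double integrals are over $(\mu,h)$. Robustness gives $\mathbb E|Z|\le1+6\beta$, so $\mathbb E\lambda\le8\beta$. By Jensen's inequality,
$$J:=\iint p\;\mathbb E[1/\lambda]\ge\frac1{8\beta}. \tag{4.4}$$

**Applying strategyproofness.** Fix $\mu$ and $u$, and let $y$ be a lattice point nearest to $\mu+tu$. This point belongs to all the sets $K(h)$ just described. By (4.1), $\mathbb E|y-Y_{K(h)}|$ is nondecreasing in $h_u$ on that range. Since $p$ vanishes at the ends of the range, integration by parts gives
$$-\int\mathbb E|y-Y_{K(h)}|\;\partial_up\;dh\ge0 .$$
Replacing $y$ by $\mu+tu$ changes the expected distance by at most $\tau$. Integrating over $\mu$ and summing over $u$, we get
$$-1\le-\iint\mathbb E\sum_{u\in U}|Z-tu|\;\partial_up. \tag{4.5}$$

Let $w=2tZ/\lambda^2$. Then $|w|\le\min\{1,2t/\lambda\}$, and
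$$|Z-tu|=\lambda\sqrt{1-\langle u,w\rangle}=\lambda-\frac{t\langle u,Z\rangle}\lambda-\lambda\,\psi(\langle u,w\rangle).$$
These three terms split the right side of (4.5) as $T_1+T_2+T_3$.

**The constant term.** By Lemma 5,
$$T_1=-\iint\mathbb E[\lambda]\;\phi\,\partial_{\mathbf 1}g\le8C\beta .$$

**The linear term.** The definition of $p$ gives $\sum_u(\partial_up)\,u=g\nabla\phi-\nabla_\mu p$. For fixed $h$, the law of $Y_{K(h)}$ does not depend on $\mu$, and
$$\operatorname{div}_\mu\frac Z\lambda=-\frac d\lambda+\frac{|Z|^2}{\lambda^3}\le-\frac{d-1}\lambda .$$
Integrating by parts in $\mu$ and using $|Z|\le\lambda$, we obtain
$$T_2=t\iint\mathbb E\Big\langle\frac Z\lambda,\;g\nabla\phi-\nabla_\mu p\Big\rangle\le1-t(d-1)J\le1-\frac{td}2J .$$

**The remainder.** We have $\lambda|w|^2\le4t^2/\lambda\le4t$. By Lemma 5 and the choice of $t$,
$$T_3=\iint\phi\;\mathbb E\big[\lambda\,\partial_{\psi_w}g\big]\le4Ct^2d\,J+4Ct\sqrt d=\frac{td}4J+\frac{\sqrt d}4 .$$

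Substituting these bounds into (4.5) gives $\frac{td}4J\le2+8C\beta+\frac{\sqrt d}4$. Together with (4.4), this yields
$$d\le512\,C\beta\Big(10C\beta+\frac{\sqrt d}4\Big).$$
Hence $\beta\ge c_0\sqrt d$ for an absolute constant $c_0>0$. ∎

## 5 Conclusion

A prediction breaks the $3/2$ barrier on the line for every number of facilities, with robustness independent of $n$ and $k$. From three facilities on, constant robustness rules out perfect consistency. In Euclidean space, the $\sqrt d$ loss of Minimum Bounding Box is unavoidable for set-based mechanisms, including randomized ones.

Two questions remain. First, we have not determined the optimal trade-off on the line. Theorem 2 leaves room for consistency $1+\epsilon$ with robustness depending only on $\epsilon$. Second, Theorem 3 does not cover mechanisms that use multiplicities or identities, such as the coordinate-wise median and its randomly rotated version [5]. It shows that any SP mechanism with near-perfect consistency and dimension-free robustness must use such information. We do not know whether one exists.
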